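\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The minimal residual of block Krylov solvers and\\ block smoothing for linear systems with\\ many Gaussian right-hand sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block Krylov solvers and block residual smoothing use $s\times s$ matrices where their global counterparts use scalars.
We determine how much this freedom can reduce the residual in exact arithmetic when the $s$ right-hand sides are independent standard Gaussian vectors.
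For a nonsingular matrix $A$ of order $n$, we define a deterministic function $\rho_k(t)$ by a max--min problem over matrix weights and scalar polynomials.
With high probability, the squared minimal residual per right-hand side over the $k$th block Krylov subspace lies between $(1-\delta)\rho_k((1+\delta)s)$ and $(1+\delta)\rho_k((1-\delta)s)$, whereas that over the global subspace is within a factor $1\pm\delta$ of $\rho_k(0)$.
For fixed $\delta$, we require $s\gtrsim\log^3 n$ if $A$ is normal and $s\gtrsim k\log^3 n$ otherwise; an example shows that the factor $k$ is necessary up to logarithms.
No condition number or eigenvector basis enters, and $A$ may be defective.
The lower bound applies to all block Lanczos-type solvers, with or without smoothing.
For symmetric $A$, smoothed block BiCG attains the minimal residual unless it breaks down.
\end{abstract}

\section{Introduction}

This study concerns the linear systems
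\begin{align}
AX=B,\quad A\in\R^{n\times n},\quad B\in\R^{n\times s},\label{eq:sys}
\end{align}
where $A$ is a fixed nonsingular matrix and the entries of $B$ are independent standard Gaussian variables.
Random right-hand sides occur in trace estimation and sampling, and they are a common test input for block solvers.
We ask how far the residual can be reduced by sharing information among the $s$ systems.

We work in exact arithmetic with the initial guess $X_0=O$.
The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle_F$, $\|\cdot\|_2$, and $\preceq$ denote the Frobenius norm, its inner product, the spectral norm, and the Loewner order.
The set $\mathcal P_k$ consists of the real polynomials $p$ of degree at most $k$ with $p(0)=1$.

\subsection{Krylov subspace methods for multiple right-hand sides}

After $k$ multiplications of a block by $A$, a global solver \cite{JMS} has a residual $p(A)B$ with $p\in\mathcal P_k$.
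A block solver, such as block BiCG (Bl-BiCG) \cite{OLeary} or block BiCGSTAB \cite{EJS}, may use matrix coefficients.
The smallest possible residuals $R_k^G$ and $R_k^\square$ of the two types satisfy
\begin{align}
\|R_k^G\|=\min_{p\in\mathcal P_k}\|p(A)B\|,\qquad
\|R_k^\square\|=\min_{\eta_1,\dots,\eta_k\in\R^{s\times s}}\Bigl\|B-\sum_{j=1}^kA^jB\eta_j\Bigr\|.\label{eq:min}
\end{align}
They are the residuals of global and block GMRES, respectively.

\subsection{Scalar and matrix parameters in residual smoothing}

The same choice arises in residual smoothing.
From primary residuals $R_k$, one forms $S_0=R_0$ and
\begin{align}
S_k=S_{k-1}+(R_k-S_{k-1})\eta_k,\label{eq:smooth}
\end{align}
where $\eta_k$ minimizes $\|S_k\|$ among scalars (global smoothing) or among $s\times s$ matrices (block smoothing \cite{Jbilou}).
Aihara, Imakura, and Morikuni developed cross-interactive implementations of both, called Gl-CIRS \cite{AIM22} and Bl-CIRS \cite{AIM24}.
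These reduce the effect of rounding errors and coincide with \eqref{eq:smooth} in exact arithmetic.
In their experiments with random right-hand sides, neither scheme was uniformly better \cite[section~3.2.3]{AIM24}.
Behind that comparison lies a more basic question: what can matrix parameters achieve at best that scalar parameters cannot?

\subsection{Advances in convergence theory}

Clearly $\|R_k^\square\|\le\|R_k^G\|$.
O'Leary \cite{OLeary} showed that block CG effectively removes $s-1$ eigenvalues from the condition number, and Simoncini and Gallopoulos \cite{SG} bounded the block GMRES residual through matrix polynomials.
For Gaussian blocks and positive definite $A$, Chen et al.~\cite{CHLZ} proved that block CG matches a large class of deflation preconditioners; see also \cite{CEMMR}.
These results are upper bounds.
Lower bounds are known for worst-case matrices \cite{DEM}, and the merits of scalar coefficients relative to block CG have recently been examined experimentally \cite{HMSW}.
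For nonnormal $A$, eigenvalues alone do not determine the convergence \cite{GPS,KS}.

Sharp results exist in other settings.
Beckermann and Kuijlaars \cite{BK} described the superlinear convergence of single-vector CG, in an $n$th root sense, by a constrained energy problem.
Deterministic residual curves are known for certain random matrices $A$ \cite{PT}.
The closest result to ours is that of Derezi\'nski et al.~\cite{DLLM}, who found a precise expression for the expected projection onto the range of a single sketch $AB$.
This corresponds to $k=1$.
We are not aware of a published result that identifies $\|R_k^\square\|$ to leading order for a prescribed matrix and general $k$.

\subsection{Main result}

For a matrix $N\succeq O$, let $\Psi_1,\Psi_2,\dots$ be a basis of $\mathrm{span}\{N^{1/2}A,\dots,N^{1/2}A^k\}$ that is orthonormal in $\langle\cdot,\cdot\rangle_F$.
The \emph{leverage matrix} $\Lambda(N):=\sum_j\Psi_j\Psi_j^\top$ does not depend on the choice of this basis.
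For $t\ge0$, define
\begin{align}
\rho_k(t):=\max_{\substack{N\succeq O\\ N+t\Lambda(N)\preceq I}}\ \min_{p\in\mathcal P_k}\|N^{1/2}p(A)\|^2.\label{eq:rho}
\end{align}
This function is nonincreasing in $t$, and $\rho_k(0)=\min_{p\in\mathcal P_k}\|p(A)\|^2$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property.
Let $n\ge2$, $1\le k,s\le n$, and $0<\delta\le1/2$.
Set $\nu:=1$ if $A$ is normal and $\nu:=k$ otherwise, and assume that
\begin{align}
s\ge C\nu\delta^{-18}\log^3n.\label{eq:size}
\end{align}
Then, with probability at least $1-n^{-2}$,
\begin{align}
(1-\delta)\,\rho_k\bigl((1+\delta)s\bigr)&\le\|R_k^\square\|^2/s\le(1+\delta)\,\rho_k\bigl((1-\delta)s\bigr),\label{eq:block}\\
(1-\delta)\,\rho_k(0)&\le\|R_k^G\|^2/s\le(1+\delta)\,\rho_k(0).\label{eq:global}
\end{align}
\end{theorem}

The substance is \eqref{eq:block}; the elementary estimate \eqref{eq:global} is included for comparison.
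Together they say that a matrix-coefficient method acts as a scalar-coefficient method in a weighted norm, and they identify the weight (Table~\ref{tab}).
The bounds are relative, so they remain informative however small the residual is.
They hold simultaneously for all $k\le n$ satisfying \eqref{eq:size} with probability at least $1-1/n$.
For nonnormal $A$ and fixed $\delta$, this includes all $k\le n/s$ once $s$ exceeds $\sqrt n$ by a polylogarithmic factor.

For symmetric $A$, the maximizing $N$ is a function of $A$, and \eqref{eq:rho} has a simple reading.
It is the largest squared MINRES residual over all \emph{single} right-hand sides $b$ with $b_i^2+t\ell_i(b)\le1$ for every $i$.
Here $b_i$ are the components of $b$, and $\ell_i(b)$ are the leverage scores of $\mathrm{span}\{Ab,\dots,A^kb\}$, both in an orthonormal eigenbasis.
This constraint is a finite-dimensional relative of the one in \cite{BK}.

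\begin{table}[t]
\centering
\caption{Scalar and matrix parameters under the assumptions of Theorem~\ref{th:main}.}\label{tab}
\begin{tabular}{cccc}\toprule
\bf Type & \bf Parameters & \bf Weight & \bf Squared minimal residual per column\\\midrule
Global & $\R$ & $I$ & $\approx\rho_k(0)$\\
Block & $\R^{s\times s}$ & largest $N$ with $N+t\Lambda(N)\preceq I$ & $\approx\rho_k(t)$ with $t\approx s$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

Section~\ref{sec2} constructs the weight.
Section~\ref{sec3} draws consequences for smoothing and for the comparison of block and global solvers.
Section~\ref{sec4} proves Theorem~\ref{th:main}, and section~\ref{sec5} concludes.
The appendix treats nonnormal matrices beyond the range \eqref{eq:size}.

\section{Admissible weights}\label{sec2}

It is convenient to consider arbitrary fixed matrices $\Phi_0,\dots,\Phi_k\in\R^{n\times n}$ and $\cL:=\mathrm{span}\{\Phi_1,\dots,\Phi_k\}$.
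The Krylov case is $\Phi_j=A^j$.
We define $\Lambda(N)$ from an orthonormal basis of $N^{1/2}\cL$ as above, and call $N\succeq O$ \emph{$t$-admissible} if $N+t\Lambda(N)\preceq I$.
We write
\[
\rho(t):=\sup_{N\ t\text{-admissible}}\ \min_{\Phi\in\Phi_0+\cL}\|N^{1/2}\Phi\|^2 .
\]
The family is called \emph{commutative} if $\Phi_1,\dots,\Phi_k$ lie in a commutative matrix algebra that contains $I$ and is closed under transposition.
This holds in the Krylov case when $A$ is normal.
Set $\nu:=1$ for a commutative family and $\nu:=k$ otherwise.

\subsection{Construction of the largest weight}

Define the order-preserving linear maps $M(N):=(\langle\Phi_i,N\Phi_j\rangle_F)_{i,j=1}^k$ and $T(\Gamma):=\sum_{i,j=1}^k\Gamma_{ij}\Phi_i\Phi_j^\top$.
For $\mu>0$, let
\[
F_\mu(N):=\bigl[I+t\,T\bigl((M(N)+\mu I)^{-1}\bigr)\bigr]^{-1}.
\]
Iterating $F_\mu$ is a regularized variant of operator scaling \cite{Gurvits}.

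\begin{lemma}\label{lm:weight}
Let $t\ge0$.
\begin{enumerate}
\item[(a)] The iterates of $F_\mu$ starting from $I$ decrease to a fixed point $N_{t,\mu}\succ O$.
There are pairwise orthogonal matrices $\Psi_1,\dots,\Psi_k$ spanning $N_{t,\mu}^{1/2}\cL$ such that
\begin{align}
\|\Psi_j\|\le1,\qquad N_{t,\mu}+t\sum_{j=1}^k\Psi_j\Psi_j^\top=I.\label{eq:fix}
\end{align}
\item[(b)] As $\mu\downarrow0$, $N_{t,\mu}$ decreases to a $t$-admissible matrix $N_t$, and $N\preceq N_t$ for every $t$-admissible $N$. Consequently,
\begin{align}
\rho(t)=\min_{\Phi\in\Phi_0+\cL}\|N_t^{1/2}\Phi\|^2=\inf_{\mu>0}\ \min_{\Phi\in\Phi_0+\cL}\|N_{t,\mu}^{1/2}\Phi\|^2.\label{eq:inf}
\end{align}
\item[(c)] If $N$ is $N_t$ or $N_{t,\mu}$, then any $k$ or fewer matrices $\Psi_j\in N^{1/2}\cL$ satisfy
$\|\sum_j\Psi_j^\top\Psi_j\|_2\le\nu\|\sum_j\Psi_j\Psi_j^\top\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $F_\mu(N)$ is continuous and nondecreasing in both $N\succeq O$ and $\mu$, and $O\prec F_\mu(O)\preceq F_\mu(N)\preceq I$.
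Hence the iterates decrease to a positive definite fixed point, which is nondecreasing in $\mu$.

Given $N\succeq O$, an orthogonal recombination of $\Phi_1,\dots,\Phi_k$ makes $M(N)=\diag(m_j)$ without changing $F_\mu$.
Put $\Psi_j:=(m_j+\mu)^{-1/2}N^{1/2}\Phi_j$.
These matrices are pairwise orthogonal, $\|\Psi_j\|^2=m_j/(m_j+\mu)$, and
\begin{align}
N^{1/2}F_\mu(N)^{-1}N^{1/2}=N+t\sum_j\Psi_j\Psi_j^\top.\label{eq:F}
\end{align}
Taking $N=N_{t,\mu}$ proves (a).

For fixed $N$, the sum in \eqref{eq:F} increases to $\Lambda(N)$ as $\mu\downarrow0$.
Moreover, the left-hand side is $\preceq I$ if and only if $N\preceq F_\mu(N)$.
Thus $N$ is $t$-admissible if and only if $N\preceq F_\mu(N)$ for every $\mu>0$.
Such an $N$ is bounded by $I$, hence by every iterate of $F_\mu$, and hence by $N_t$.
For $\mu'\le\mu$ we have $N_{t,\mu'}\preceq F_\mu(N_{t,\mu'})$, and letting $\mu'\downarrow0$ shows that $N_t$ is admissible.
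The last equality in \eqref{eq:inf} is an exchange of two infima.

For (c), we always have $\|\sum_j\Psi_j^\top\Psi_j\|_2\le\sum_j\|\Psi_j\Psi_j^\top\|_2\le k\|\sum_j\Psi_j\Psi_j^\top\|_2$.
In the commutative case, the values of $F_\mu$ lie in the algebra.
So do $N$, $N^{1/2}$, and $\Psi_j$, and therefore $\Psi_j^\top\Psi_j=\Psi_j\Psi_j^\top$.
\end{proof}

\subsection{Dependence on the block size}

By Lemma~\ref{lm:weight}(b), $N_0=I$ and $N_t$ is nonincreasing in $t$.
The next lemma limits how fast $\rho$ can decrease.
We denote the singular values in decreasing order by $\sigma_i$.

\begin{lemma}\label{lm:prop}
Let $t\ge0$ and $0<\theta\le1$.
\begin{enumerate}
\item[(a)] $\rho(t)\ge(1-t\|\Lambda(I)\|_2)\,\rho(0)$.
\item[(b)] $\rho(t)\ge(1-\theta)\inf_{\Phi\in\Phi_0+\cL}\sum_{i>kt/\theta}\sigma_i(\Phi)^2$.
\item[(c)] If $N_t\succeq\theta I$ and $0\le a<\theta$, then $\rho((1+a)t)\ge(1-a/\theta)\rho(t)$.
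\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\Lambda(\gamma N)=\Lambda(N)$ for $\gamma>0$.
Thus $(1-t\|\Lambda(I)\|_2)I$ is $t$-admissible whenever it is positive definite, which gives (a).
Taking traces in \eqref{eq:fix} gives $\tr(I-N_t)\le kt$.
Hence $N_t\succeq(1-\theta)(I-Q)$ for an orthogonal projector $Q$ of rank at most $kt/\theta$, and (b) follows from the Eckart--Young theorem.
For (c), the matrix $(1-a/\theta)N_t$ is $(1+a)t$-admissible because
\[
(1-a/\theta)N_t+(1+a)(I-N_t)=I+a(I-N_t)-(a/\theta)N_t\preceq I.\qedhere
\]
\end{proof}

\section{Comparison between block and global solvers}\label{sec3}

In this section, $\Phi_j=A^j$.
The corollaries assume the hypotheses of Theorem~\ref{th:main} and hold on the event described there.

\subsection{Lanczos-type solvers with smoothing}

\begin{corollary}\label{cor:smooth}
Let $S$ be a residual produced by a block or global Lanczos-type solver with at most $k$ multiplications of a block by $A$, or obtained from such residuals by block or global smoothing.
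Then $\|S\|^2\ge(1-\delta)s\rho_k((1+\delta)s)$.
If $A$ is symmetric and Bl-BiCG with shadow residual $B$ runs for $k$ steps without breakdown, then Bl-CIRS gives $S_k=R_k^\square$, so that $S_k$ satisfies both bounds in \eqref{eq:block}.
\end{corollary}

\begin{proof}
All these residuals have the form $B-\sum_{j\le k}A^jB\eta_j$, which proves the first claim.
The identity $S_k=R_k^\square$ is the known smoothing property of orthogonal residual methods (cf.~\cite{Jbilou,Weiss}); we recall the argument.
Here $R_i^\top R_j=O$ for $i\ne j$.
Suppose that $S_{k-1}^\top(R_j-S_{k-1})=O$ for $j<k$, as is trivial for $k=1$.
Then both $S_{k-1}$ and $R_k$, and hence $S_k$, are orthogonal to $R_j-S_{k-1}$ for $j<k$.
The choice of $\eta_k$ makes $S_k$ orthogonal to $R_k-S_{k-1}$, and thus to $S_k-S_{k-1}$.
Therefore $S_k^\top(R_j-S_k)=O$ for all $j\le k$.
It follows that $S_k$ is orthogonal to the columns of all $R_j-R_{j-1}$, which span the range of $[AB,\dots,A^kB]$.
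\end{proof}

The same argument with $\langle\cdot,\cdot\rangle_F$ shows that, for symmetric $A$ and without breakdown, global BiCG with Gl-CIRS gives $R_k^G$.
For symmetric systems, Theorem~\ref{th:main} thus describes the residual curves of both smoothed methods.

\subsection{The gain from matrix parameters}

The perturbation of the block size in \eqref{eq:block} can be removed when the weight is not nearly singular.

\begin{corollary}\label{cor:exact}
If $N_s\succeq\theta I$ and $\delta\le\theta/4$, then
$\bigl|\,\|R_k^\square\|^2/s-\rho_k(s)\bigr|\le(4\delta/\theta)\,\rho_k(s)$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lm:prop}(c) with $(t,a)=(s,\delta)$ and with $(t,a)=((1-\delta)s,\delta/(1-\delta))$.
This gives $\rho_k((1+\delta)s)\ge(1-\delta/\theta)\rho_k(s)$ and $\rho_k((1-\delta)s)\le(1+2\delta/\theta)\rho_k(s)$, which we insert into \eqref{eq:block}.
\end{proof}

For example, let $k=1$ and $0<t<n$.
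Then $N_t=(I+\gamma AA^\top)^{-1}$, where $\gamma>0$ is determined by $\tr(I-N_t)=t$; this is the matrix that appears in \cite{DLLM}.
One step with a matrix parameter gives
\[
\rho_1(t)=\tr N_t-\frac{(\tr N_tA)^2}{\tr(A^\top N_tA)},\quad\text{compared with}\quad\rho_1(0)=n-\frac{(\tr A)^2}{\|A\|^2}.
\]

For general $k$, parts (a) and (b) of Lemma~\ref{lm:prop} give two limits on every block method.

\begin{corollary}\label{cor:limit}
For every $0<\theta\le1$,
\begin{align}
\|R_k^\square\|^2&\ge(1-2\delta)\bigl(1-2s\|\Lambda(I)\|_2\bigr)\|R_k^G\|^2,\label{eq:nogain}\\
\|R_k^\square\|^2&\ge(1-\delta)(1-\theta)\,s\inf_{p\in\mathcal P_k}\sum_{i>2ks/\theta}\sigma_i(p(A))^2.\notag
\end{align}
\end{corollary}

Thus matrix parameters give no leading-order gain while $s\|\Lambda(I)\|_2\ll1$.
Later in the iteration, they achieve, up to a constant factor, no more than a scalar polynomial whose $O(ks)$ largest singular values are discarded.

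\subsection{Grid problems}

Let $A$ be any nonsingular constant-coefficient operator on a periodic $d$-dimensional grid with $n$ points, with stencil in $\{-1,0,1\}^d$.
Then $A$ is normal, though not necessarily symmetric.
Every complex combination $\Phi$ of $A,\dots,A^k$ is a convolution whose kernel has at most $(2k+1)^d$ nonzero entries.
By the Cauchy--Schwarz inequality, its symbol satisfies $|\widehat\Phi|^2\le(2k+1)^d\|\Phi\|^2/n$.
The eigenvalue of $\Lambda(I)$ at a Fourier mode is the maximum of $|\widehat\Phi|^2/\|\Phi\|^2$ at that mode.
Hence \eqref{eq:nogain} gives the following.

\begin{corollary}\label{cor:grid}
For such an operator,
$\|R_k^\square\|^2\ge(1-2\delta)\bigl(1-2s(2k+1)^d/n\bigr)\|R_k^G\|^2$.
\end{corollary}

So the advantage of a block method cannot appear before $k$ is of order $(n/s)^{1/d}$.
To see what happens after that, we recover an O'Leary-type bound from \eqref{eq:rho}.
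Let $A$ be normal, let $Q$ be a real spectral projector of rank at most $t/2$, and let $p\in\mathcal P_{k-1}$.
The matrix $\Psi:=N_t^{1/2}Ap(A)$ satisfies $\|Q\Psi\|^2\le\tr(Q\Lambda(N_t))\|\Psi\|^2\le\|\Psi\|^2/2$.
Hence $\|Q\Psi\|\le\|(I-Q)\Psi\|\le\|A\|_2\|(I-Q)p(A)\|$, and
\[
\rho_k(t)\le\|N_t^{1/2}p(A)\|^2\le\bigl(1+\mathrm{cond}_2(A)^2\bigr)\|(I-Q)p(A)\|^2.
\]
For the periodic grid Laplacian plus $n^{-2/d}I$ with $d$ fixed, removing at most $s/4$ eigenvalues leaves a condition number $O((n/s)^{2/d})$.
With a Chebyshev polynomial $p$, we see that $O((n/s)^{1/d}\log n)$ block steps reduce the residual by any fixed power of $n$.

In \cite[Table~3]{AIM24}, doubling $s$ divides the iteration counts of the unsmoothed solver by $1.41$ and $1.50$ for two planar model problems.
These values are close to $2^{1/2}$, although those experiments lie outside our hypotheses.

\section{Probabilistic analysis for the minimal residual}\label{sec4}

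We prove the following more general result in section~\ref{sec4.3}.

\begin{theorem}\label{th:gen}
Let $\Phi_0,\dots,\Phi_k$, $\rho$, and $\nu$ be as in section~\ref{sec2}.
Assume $n\ge2$, $1\le k,s\le n$, $0<\delta\le1/2$, and \eqref{eq:size}.
Then $V:=\min_{\eta_j\in\R^{s\times s}}\|\Phi_0B-\sum_{j=1}^k\Phi_jB\eta_j\|^2$ satisfies
\[
(1-\delta)\,\rho\bigl((1+\delta)s\bigr)\le V/s\le(1+\delta)\,\rho\bigl((1-\delta)s\bigr)
\]
with probability at least $1-n^{-3}$.
\end{theorem}

For symmetric positive definite $A$, the choice $\Phi_j=A^{j-1/2}$ gives the squared energy error of block CG, with $\nu=1$.

The matrix $[\Phi_1B,\dots,\Phi_kB]$ can be arbitrarily ill-conditioned.
The role of the weight is to rescale it into a Gaussian matrix with controlled row and column covariances.
Changing $s$ by a factor $1\pm\delta$ then keeps the relevant least squares problem away from singularity.
Below, $c$ denotes positive absolute constants whose values may change.

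\subsection{Tools for Gaussian matrices}

Let $\cH=H_0+\sum_\alpha g_\alpha H_\alpha$ be real symmetric of order $m\ge2$, with independent standard Gaussian $g_\alpha$.
Set
\[
\sigma^2:=\Bigl\|\sum_\alpha H_\alpha^2\Bigr\|_2,\qquad v(\cH)^2:=\sup_{\|Y\|\le1}\sum_\alpha\langle H_\alpha,Y\rangle_F^2.
\]
We define $v(Z)$ in the same way for a rectangular Gaussian matrix $Z$; its symmetric dilation has parameter at most $\sqrt2\,v(Z)$.
The free model is $\cH_{\rm free}:=H_0\otimes1+\sum_\alpha H_\alpha\otimes(l_\alpha+l_\alpha^*)$.
Here $l_\alpha$ are the creation operators on the full Fock space, so that $l_\alpha^*l_\beta=\delta_{\alpha\beta}1$, and $\tau$ denotes the vacuum state.
We use two theorems of Bandeira, Boedihardjo, and van Handel, and standard Gaussian inequalities.

\begin{enumerate}
\item[(G1)] \cite[Theorem~2.1]{BBvH}
For $a\ge0$, with probability at least $1-e^{-a^2}$, every eigenvalue of $\cH$ is within
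$C_0\bigl((v(\cH)\sigma)^{1/2}\log^{3/4}m+v(\cH)a\bigr)$
of the spectrum of $\cH_{\rm free}$. The constant $C_0$ is absolute.
\item[(G2)] \cite[Theorem~2.8]{BBvH}
If $\operatorname{Im}\Omega\succeq\eps I$ and $\Gamma:=(\mathrm{id}\otimes\tau)(\Omega\otimes1-\cH_{\rm free})^{-1}$, then
$\|\E(\Omega-\cH)^{-1}-\Gamma\|_2\le v(\cH)^2\sigma^2\eps^{-5}$.
For $H_0=O$, $\Gamma$ is the unique solution of $\Gamma^{-1}+\sum_\alpha H_\alpha\Gamma H_\alpha=\Omega$ with $\operatorname{Im}\Gamma\prec O$ \cite{HT05,HRS}.
\item[(G3)] \cite{BLM}
A smooth function $f$ of $B$ satisfies $\operatorname{Var}f\le\E\|\nabla f\|^2$.
If $f$ is $\ell$-Lipschitz, then $\E f\le\log\E e^f\le\E f+\ell^2/2$, and each of the events $\pm(f-\E f)>a$ has probability at most $e^{-a^2/(2\ell^2)}$.
\end{enumerate}

In particular, (G3) shows that for fixed $\Psi$,
\begin{align}
\|\Psi B\|\le2\sqrt s\,\|\Psi\|\quad\text{with probability at least }1-e^{-s/2}.\label{eq:simple}
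\end{align}
For pairwise orthogonal $\Psi_1,\dots,\Psi_k$, the matrix $Z:=[\Psi_1B,\dots,\Psi_kB]$ satisfies
\begin{align}
\E ZZ^\top=s\sum_j\Psi_j\Psi_j^\top,\quad
\E Z^\top Z=\diag(\|\Psi_j\|^2)\otimes I_s,\quad
v(Z)^2=\Bigl\|\sum_j\Psi_j^\top\Psi_j\Bigr\|_2.\label{eq:cov}
\end{align}
The last identity follows from $\langle Z,[Y_1,\dots,Y_k]\rangle_F=\langle B,\sum_j\Psi_j^\top Y_j\rangle_F$.

\subsection{Estimates for the scaled problem}

The first lemma excludes small singular values.
The bound for the free model is of the type found by Haagerup and Thorbj{\o}rnsen \cite{HT99}.

\begin{lemma}\label{lm:edge}
Let $Z$ be a centered Gaussian $m_1\times m_2$ matrix, $P\succeq O$, and $0<\beta\le1$.
Assume that $\E Z^\top Z+P=I$, $\|\E ZZ^\top\|_2\le1-\beta$, and $v(Z)^2\le c\beta^4/\log^3(m_1+2m_2)$.
Then $Z^\top Z+P\succeq(\beta^2/64)I$ with probability at least $1-\exp(-c\beta^2/v(Z)^2)$.
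\end{lemma}

\begin{proof}
Write $Z=\sum_\alpha g_\alpha Z_\alpha$, and put
\[
\widehat Z:=\begin{bmatrix}Z\\P^{1/2}\end{bmatrix},\qquad
\cH:=\begin{bmatrix}(\beta/2)I&\widehat Z\\\widehat Z^\top&O\end{bmatrix}.
\]
The free model of $Z$ is $L_++L_-$, with $L_+:=\sum_\alpha Z_\alpha\otimes l_\alpha$ and $L_-:=\sum_\alpha Z_\alpha\otimes l_\alpha^*$.
We have $L_+^*L_+=\E Z^\top Z\otimes1$ and $L_-L_-^*=\E ZZ^\top\otimes1$.
Thus $\widehat Z_{\rm free}$ is an isometry plus an operator of norm at most $\sqrt{1-\beta}$, and $\widehat Z_{\rm free}^*\widehat Z_{\rm free}\succeq\beta^2/4$.

For real $|\lambda|<\beta/4$, the leading block of $\cH_{\rm free}-\lambda$ is positive, and its Schur complement satisfies
\[
-\lambda-\frac{\widehat Z_{\rm free}^*\widehat Z_{\rm free}}{\beta/2-\lambda}\preceq\frac\beta4-\frac\beta3<0.
\]
Hence $\cH_{\rm free}$ has no spectrum in $(-\beta/4,\beta/4)$.
Since $\sigma\le1$, (G1) with $a=c\beta/v(Z)$ shows that $\cH$ has no eigenvalue in $(-\beta/8,\beta/8)$, with the stated probability.
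Applying $\cH$ to a vector whose first block is zero gives $\|\widehat Zy\|\ge\beta\|y\|/8$ for all $y$.
\end{proof}

The second lemma evaluates a regularized least squares problem whose penalties complement the covariances \eqref{eq:cov}.
The target and the design matrix depend on the same $B$.
We handle this by the standard device of leaving out one column.

\begin{lemma}\label{lm:bulk}
Let $\Psi_0,\dots,\Psi_k$ be pairwise orthogonal with $\|\Psi_0\|=1$, and let $Z:=[\Psi_1B,\dots,\Psi_kB]$.
Let $0<\eps\le1/2$ and $\nu\ge1$, and assume that
\[
P:=I-\E ZZ^\top\succeq\eps I,\quad D:=I-\E Z^\top Z\succeq\eps I,\quad v(Z)^2\le\nu/s,\quad s\ge200\,\nu\eps^{-6}.
\]
Then
\begin{align}
W:=\min_{\eta\in\R^{ks\times s}}\Bigl\{\|P^{-1/2}(\Psi_0B-Z\eta)\|^2+\|D^{1/2}\eta\|^2\Bigr\}\label{eq:W}
\end{align}
satisfies $|W-s|\le\eps s$ with probability at least $1-2e^{-c\eps^4s}$.
\end{lemma}

\begin{proof}
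Write $v:=v(Z)$, $\xi:=\nu/(s\eps^5)\le\eps/200$, $\Sigma:=\sum_{j\ge1}\Psi_j\Psi_j^\top\preceq I/s$, and $D=\Delta\otimes I_s$.
Solving \eqref{eq:W} gives
\[
W=\tr(B^\top\Psi_0^\top G\Psi_0B),\qquad G:=(P+ZD^{-1}Z^\top)^{-1}\preceq\eps^{-1}I.
\]

\emph{The mean of $G$.}
Let $\cH$ be the symmetric dilation of $Z$ and $\Omega:=\mathrm i\diag(P,D)$.
Since $\E\cH^2=I-\diag(P,D)$, the equation in (G2) has the solution $\Gamma=-\mathrm iI$.
The leading block of $(\Omega-\cH)^{-1}$ is $-\mathrm iG$.
Hence $\|\E G-I\|_2\le2v^2\eps^{-5}\le2\xi$.

\emph{The mean of $W$.}
Let $b$ be the first column of $B$, and put $Z_b:=[\Psi_1b,\dots,\Psi_kb]$ and $z:=\Psi_0b$.
Let $Z'$, $D'$, and $G'$ be formed from the other columns, with the same $P$ and $\Delta$.
The Woodbury identity gives
\begin{align}
G=G'-G'Z_b(\Delta+Z_b^\top G'Z_b)^{-1}Z_b^\top G'.\label{eq:wood}
\end{align}
Thus $O\preceq\E(G'-G)\preceq\eps^{-1}\E G'\Sigma G'\preceq\eps^{-3}s^{-1}I$, and $\|\E G'-I\|_2\le3\xi$.
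By symmetry, $\E W/s=\E z^\top Gz$, and by independence, $\E z^\top G'z=\langle\Psi_0,(\E G')\Psi_0\rangle_F$.
With $y:=Z_b^\top G'z$, \eqref{eq:wood} therefore implies
\begin{align}
|\E W/s-1|\le3\xi+\eps^{-1}\E\|y\|^2.\label{eq:EW}
\end{align}

Given $G'$, the entry $y_j=b^\top\Psi_j^\top G'\Psi_0b$ has mean $h_j:=\langle\Psi_j,G'\Psi_0\rangle_F$ and variance at most $2\|\Psi_j^\top G'\Psi_0\|^2$.
These variances sum to at most $2\tr(\Psi_0^\top G'\Sigma G'\Psi_0)\le2\eps^{-2}/s$.
Since $\Psi_j\perp\Psi_0$ and $\|\Psi_j\|\le1$, Bessel's inequality gives
\[
\sum_j(\E h_j)^2=\sum_j\langle\Psi_j,(\E G'-I)\Psi_0\rangle_F^2\le9\xi^2.
\]
The gradient of $h_j$ with respect to $Z'$ is $-G'(\Psi_j\Psi_0^\top+\Psi_0\Psi_j^\top)G'Z'D'^{-1}$.
Here $\|G'Z'D'^{-1}\|_2\le\eps^{-1}$, because $G'Z'D'^{-2}Z'^\top G'\preceq\eps^{-1}G'$.
The gradient with respect to $B$ thus has norm at most $2v\eps^{-2}\|\Psi_j\Psi_0^\top\|$.
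By (G3) and \eqref{eq:cov},
\[
\sum_j\operatorname{Var}h_j\le4v^2\eps^{-4}\sum_j\|\Psi_j\Psi_0^\top\|^2\le4v^4\eps^{-4}.
\]
Adding the three contributions gives $\eps^{-1}\E\|y\|^2\le2\xi+9\xi+4\xi$.
Hence $|\E W/s-1|\le18\xi$ by \eqref{eq:EW}.

\emph{Concentration.}
Let $\eta$, with blocks $\eta_j\in\R^{s\times s}$, be the minimizer in \eqref{eq:W}, and let $Y:=P^{-1}(\Psi_0B-Z\eta)$.
Then $\|Y\|^2\le W/\eps$ and $\|\eta\|^2\le W/\eps$.
As $\eta$ is stationary, $\nabla_BW=2(\Psi_0^\top Y-\sum_j\Psi_j^\top Y\eta_j^\top)$.
The Cauchy--Schwarz inequality bounds the norm of the sum by $(\tr Y^\top\Sigma Y)^{1/2}\|\eta\|$, so
\[
\|\nabla_BW\|\le2\sqrt{W/\eps}+\frac{2W}{\eps\sqrt s}\le\frac{3(s+W)}{\eps\sqrt s}.
\]
Thus $f:=\log(s+W)$ is $\ell$-Lipschitz with $\ell=3/(\eps\sqrt s)$, and $\ell^2/2\le5\xi$.
The estimate of $\E W$ gives $|\log\E e^f-\log2s|\le18\xi$, so (G3) yields $|\E f-\log2s|\le23\xi\le\eps/8$.
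Again by (G3), $|f-\log2s|\le\eps/4$ with probability at least $1-2e^{-c\eps^4s}$.
This implies $|W-s|\le\eps s$.
\end{proof}

\subsection{Bounds for the minimal residual}\label{sec4.3}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
Set $\eps:=10^{-4}\delta^3$.
Both Gaussian matrices below have $v(Z)^2\le\nu/s$ by Lemma~\ref{lm:weight}(c) and \eqref{eq:cov}, and their dimensions are at most $n^2$.
For $C$ large enough, \eqref{eq:size} therefore ensures the size conditions of Lemmas~\ref{lm:edge} and~\ref{lm:bulk}.
It also makes the sum of all failure probabilities less than $n^{-3}$.
Note that $V$ is unchanged if $\Phi_0$ is replaced by another element of $\Phi_0+\cL$.

\emph{Upper bound.}
Let $t:=(1-\delta)s$, $\mu>0$, and $N:=N_{t,\mu}$.
Let $\Phi\in\Phi_0+\cL$ minimize $\|N^{1/2}\Phi\|^2$, and let $\varrho$ be the minimum.
If $\varrho=0$, then $V=0$.
Otherwise, $\Psi_0:=\varrho^{-1/2}N^{1/2}\Phi$ has unit norm and is orthogonal to $N^{1/2}\cL$.
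Form $Z$ from the matrices in \eqref{eq:fix}, each multiplied by $\sqrt{(1-\eps)(1-\delta)}$.
In the notation of Lemma~\ref{lm:bulk},
\[
P=N+\eps(I-N)\succeq\eps I,\qquad\delta I\preceq D\preceq I.
\]
Lemma~\ref{lm:edge}, applied to $Z^\top$ with $\beta=\delta$, gives
$G^{-1}=P+ZD^{-1}Z^\top\succeq P+ZZ^\top\succeq(\delta^2/64)I$.
Consequently,
\[
N+ZD^{-1}Z^\top\succeq G^{-1}-\eps I\succeq(1-\delta/4)G^{-1}.
\]
The columns of $N^{-1/2}Z$ lie in the range of $[\Phi_1B,\dots,\Phi_kB]$.
Adding a nonnegative penalty and using Lemma~\ref{lm:bulk}, we obtain
\begin{align*}
V&\le\varrho\min_\eta\Bigl\{\|N^{-1/2}(\Psi_0B-Z\eta)\|^2+\|D^{1/2}\eta\|^2\Bigr\}\\
&=\varrho\tr\bigl(B^\top\Psi_0^\top(N+ZD^{-1}Z^\top)^{-1}\Psi_0B\bigr)
\le\frac{\varrho W}{1-\delta/4}\le(1+\delta)s\varrho.
\end{align*}
The bound on the failure probability does not depend on $\mu$.
By \eqref{eq:inf}, the events $\{V\le(1+\delta)s\varrho\}$ decrease to $\{V\le(1+\delta)s\rho(t)\}$ as $\mu\downarrow0$.
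This proves the upper bound.

\emph{Lower bound.}
Let $t:=(1+\delta)s$ and $N:=N_t$; we may assume that $\varrho:=\rho(t)>0$.
Define $\Psi_0$ from the minimizer in \eqref{eq:inf} as before.
Form $Z$ from an orthonormal basis of $N^{1/2}\cL$, multiplied by $\sqrt{1-\eps}$.
(If this basis is empty, all terms containing $Z$ are omitted.)
Then $D=\eps I$, and admissibility gives
\[
I\succeq P\succeq I-\frac{I-N}{1+\delta}=\frac{\delta I+N}{1+\delta}.
\]
In particular, $P\succeq N$ and $P\succeq(2\delta/3)I$.

Every $R=\Phi_0B-\sum_j\Phi_jB\eta_j$ satisfies $N^{1/2}R=\varrho^{1/2}(\Psi_0B-Z\eta)$ for some $\eta$.
Since $\|P^{-1/2}N^{1/2}\|_2\le1$, it follows that
\[
V\ge\varrho W_0,\qquad W_0:=\min_\eta\|P^{-1/2}(\Psi_0B-Z\eta)\|^2.
\]
If $\eta_*$ attains this minimum, then $W_0\le W\le W_0+\eps\|\eta_*\|^2$.
Lemma~\ref{lm:edge} with $\beta=2\delta/3$ gives $Z^\top Z+\eps I\succeq(\delta^2/144)I$, and hence $Z^\top Z\succeq(\delta^2/288)I$.
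By $P\preceq I$, \eqref{eq:simple}, and Lemma~\ref{lm:bulk},
\[
\|Z\eta_*\|\le\|\Psi_0B\|+\sqrt{W_0}\le2\sqrt s+\sqrt{2s}\le4\sqrt s.
\]
Thus $\eps\|\eta_*\|^2\le4608\,\eps s/\delta^2\le\delta s/2$, and $W_0\ge(1-\eps)s-\delta s/2\ge(1-\delta)s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Theorem~\ref{th:gen} with $\Phi_j=A^j$ gives \eqref{eq:block}.
For \eqref{eq:global}, it suffices to show that
\begin{align}
\bigl|\,\|\Phi B\|^2/s-\|\Phi\|^2\bigr|\le\delta\|\Phi\|^2\quad\text{for all }\Phi\in\mathrm{span}\{I,A,\dots,A^k\}.\label{eq:embed}
\end{align}
For a fixed $\Phi$ of unit norm, $\|\Phi B\|^2/s$ is a convex combination of variables distributed as $\chi_s^2/s$.
It therefore deviates from $1$ by more than $\delta/2$ with probability at most $2e^{-c\delta^2s}$.
A $1/4$-net of the unit sphere then gives \eqref{eq:embed} with failure probability at most $2\cdot9^{k+1}e^{-c\delta^2s}$.

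If $A$ is normal, we pass instead to its real Schur basis.
There $\|q(A)B\|^2=\sum_i|q(\lambda_i)|^2\|B_i\|^2$ for every real polynomial $q$, where $B_i$ consists of the one or two rows belonging to the $i$th diagonal block.
So \eqref{eq:embed} follows from at most $n$ chi-square bounds.
In both cases, \eqref{eq:size} makes the failure probability less than $n^{-3}$.
\end{proof}

\section{Concluding remarks}\label{sec5}

For Gaussian right-hand sides and block sizes satisfying \eqref{eq:size}, we have reduced the minimal block residual to the scalar polynomial problem \eqref{eq:rho}.
The reduction is accurate up to factors $1\pm\delta$ in the squared residual and in the block size.
It limits every block Lanczos-type solver and every smoothing scheme, and it describes smoothed Bl-BiCG on symmetric systems when no breakdown occurs.

Several limitations remain.
The constant $C$ and the exponent $18$ are not optimized, so the theorem gives no numerical guarantee for moderate values such as $s=32$.
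For nonsymmetric $A$, we do not determine how close a short-recurrence solver comes to the minimal residual.
Rounding errors are not considered.

\appendix
\section{Towards long iterations for nonnormal matrices}

Without any relation between $k$ and $s$, an upper bound still holds, at the cost of a constant factor and a logarithmic loss in the block size.
For example, one may take $t=s/(36\log n)$ below when this is at least $1$.

\begin{proposition}\label{pr:upper}
For every nonsingular $A$, all $k$ and $s$, and every $t\ge1$, we have $\|R_k^\square\|^2\le8s\rho_k(t)$ with probability at least $1-ne^{-s/(12t)}-e^{-s/2}$.
\end{proposition}

\begin{proof}
Take $N:=N_{t,\mu}$ and $\Psi_j$ from \eqref{eq:fix}, form $Z$, and put $\Sigma:=(I-N)/t\preceq I$.
Then $ZZ^\top$ is a sum of $s$ independent copies of $Y:=Z_bZ_b^\top$, where $Z_b=[\Psi_1b,\dots,\Psi_kb]=\sum_\alpha b_\alpha K_\alpha$.
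Here $\sum_\alpha K_\alpha K_\alpha^\top=\Sigma$ and $\sum_\alpha K_\alpha^\top K_\alpha\preceq I$.
By Wick's formula,
\[
\E Y^2=\Sigma^2+\sum_{\alpha,\beta}K_\alpha K_\beta^\top K_\beta K_\alpha^\top+\sum_{\alpha,\beta}K_\alpha K_\beta^\top K_\alpha K_\beta^\top\preceq3\Sigma,
\]
because the Cauchy--Schwarz inequality bounds the quadratic form of the last sum by that of the preceding one.
Hence $\E e^{-Y/3}\preceq I-\Sigma/3+\E Y^2/18\preceq I-\Sigma/6$.

Independent symmetric matrices $Y_a$ satisfy $\E\tr\exp(\sum_aY_a)\le\tr\exp(\sum_a\log\E e^{Y_a})$ \cite[Lemma~3.4]{Tropp}.
This gives
\[
\E\tr\exp\Bigl(-\frac s{6t}N-\frac13ZZ^\top\Bigr)\le\tr\exp\Bigl(-\frac s{6t}N-\frac s6\Sigma\Bigr)=ne^{-s/(6t)}.
\]
By Markov's inequality, $N+(2t/s)ZZ^\top\succeq I/2$ with probability at least $1-ne^{-s/(12t)}$.
Let $\Pi$ be the orthogonal projector onto the range of $[AB,\dots,A^kB]$, which is the range of $N^{-1/2}Z$.
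On this event,
\[
I-\Pi\preceq N^{1/2}\bigl(N+(2t/s)ZZ^\top\bigr)^{-1}N^{1/2}\preceq2N.
\]
Letting $\mu\downarrow0$ gives $I-\Pi\preceq2N_t$ with the same probability.
Finally, $R_k^\square=(I-\Pi)p(A)B$ for every $p\in\mathcal P_k$.
Choose the minimizer in \eqref{eq:inf} and apply \eqref{eq:simple}.
\end{proof}

In contrast, the lower bound can fail when $k$ is a constant multiple of $s$.
The construction uses the identity $x\wedge x=0$, which also underlies the classical example separating commutative and noncommutative rank \cite{FR}.

\begin{proposition}\label{pr:counter}
For every sufficiently large $k$, there is a nonsingular $A$ of order $n=O(k^{36})$ such that, for each $s\le k/9$, we have $\|R_k^\square\|^2\le\rho_k(3s/2)/k$ with probability $1-O(1/k)$.
In particular, $\nu=k$ in Theorem~\ref{th:main} cannot be replaced by $k^{1-a}$ for any $a>0$.
\end{proposition}

\begin{proof}
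Let $w:=k^{12}$, let $E_0,\dots,E_{k-1}$ be copies of $\R^k$, and let $E_*:=\bigwedge^2\R^k$.
The maps $C_jx:=e_j\wedge x$ satisfy
\[
\sum_jC_jC_j^\top=2I,\qquad\langle C_i,C_j\rangle_F=(k-1)\delta_{ij},\qquad\sum_jx_jC_jx=0.
\]
Define $J$ on $E_0\oplus\dots\oplus E_{k-1}\oplus E_*$ by the following nonzero blocks.
It maps $E_0$ to $E_1$ by $wI$ and to $E_*$ by $w^2C_1$.
For $i\ge1$, it maps $E_i$ to $E_*$ by $wC_{i+1}$ and, if $i<k-1$, to $E_{i+1}$ by $I$.
Then $J$ is nilpotent.
For $1\le j\le k$, the block of $J^j$ from $E_0$ to $E_*$ is $w^2C_j$, and the rest of $J^j$ has spectral norm at most $2w$.

Set $A:=(I+J)\oplus2I_{w^3}$.
Write $p(z)=\sum_{j=0}^k\gamma_j(z-1)^j$ and $\gamma:=(\gamma_1,\dots,\gamma_k)^\top$.
For $p\in\mathcal P_k$, the vector $\gamma$ is arbitrary, $|\gamma_0|\le1+\|\gamma\|_1$, and $p(2)=1+2u^\top\gamma$, where $u$ is the indicator vector of the odd indices.

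\emph{The actual residual.}
For a column $b$ of $B$, let $b'$ be its part in the domain of $J$ and $x$ its part in $E_0$.
With probability $1-O(1/k)$, all columns satisfy $\|b'\|\le2k$ and $|u^\top x|\ge k^{-2}$.
Choose $\gamma:=-x/(2u^\top x)$, so that $\|\gamma\|_1\le k^{7/2}$.
Then $p(2)=0$ and $\sum_j\gamma_jC_jx=0$, whence $\|p(A)b\|\le(1+3w\|\gamma\|_1)\|b'\|\le8wk^{9/2}$.
Diagonal matrices $\eta_j$ in \eqref{eq:min} allow a separate polynomial for each column.
Thus $\|R_k^\square\|^2\le8w^2k^{10}$.

\emph{The predicted residual.}
Let $Q$ be the orthogonal projector onto $E_*\oplus\R^{w^3}$, and let $N:=Q/2$.
Use the basis $\Phi_j:=(A-I)^j-(-1)^jI$ of $\mathrm{span}\{A,\dots,A^k\}$.
The blocks from $E_0$ to $E_*$ give $M(N)\succeq\frac12w^4(k-1)I$.
Also $\|[Q\Phi_1,\dots,Q\Phi_k]\|_2\le\sqrt2w^2+3w\sqrt k$.
Hence, for large $k$,
\[
\|\Lambda(N)\|_2\le\frac{(\sqrt2w^2+3w\sqrt k)^2}{w^4(k-1)}\le\frac3k,
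\]
and $N$ is $t$-admissible for all $t\le k/6$.
For these $t$,
\[
\rho_k(t)\ge\frac12\min_\gamma\bigl\{w^4(k-1)\|\gamma\|^2+w^3(1+2u^\top\gamma)^2\bigr\}\ge\frac{w^3}8,
\]
because either $|u^\top\gamma|\le1/4$ or $\|\gamma\|^2\ge1/(16k)$.
Therefore $\|R_k^\square\|^2\le64k^{-2}\rho_k(3s/2)$, which proves the first claim.
For the second, take $s=\lfloor k/9\rfloor$ and $\delta=1/2$, and note that $\log n=O(\log k)$.
\end{proof}

\end{document}
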